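# The Oja Dissensus Algorithm on the Sphere Approximates Any Dissipative Flow on Almost Every Large Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dissensus algorithm of Zhang, Al-Abri and Zhang, opinions on the unit sphere follow the Oja principal component analysis (PCA) flow of their own covariance. We study this algorithm on incomplete networks, where each agent uses the covariance of its closed neighborhood. Fix an opinion dimension $d\ge2$, a $C^1$ vector field pointing into a ball, an accuracy, and $\eta\in(0,1)$. There is $c>0$ such that the following holds with probability tending to one on the random graph $G(N,p)$ with $N^{-1+\eta}\le p\le1-N^{-c}$. Modulo common rotations, the algorithm has a locally attracting invariant manifold that avoids dissensus and carries a rescaled $C^1$ approximation of the field. The same holds on every large complete graph with a suitable fixed finite set of edges removed. Stable cycles and chaotic attractors therefore occur on almost every large graph. Almost global dissensus also fails with high probability down to $p=(\log N)^3/N$. In contrast, a weighted covariance with an exponent of at least $2dN^2$ gives dissensus from almost every initial state on every connected graph.

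## I. Introduction

A basic question in opinion dynamics is how a group divides into two opposed camps. The classical explanation uses antagonistic ties, represented by negative edge weights [3], [4]. Zhang, Al-Abri and Zhang [1] proposed a mechanism without such ties: every opinion turns toward the principal axis of the current covariance by the Oja flow [5]. On complete graphs they studied local stability for $N$ agents and Lyapunov functions for two and three agents. They named a Lyapunov analysis of general complete and incomplete networks as future work. A related law appears in [2], and Li [6] has developed a mean-field theory for Oja flows in which all agents share one matrix.

Results on consensus suggest that a global theory should exist on well connected networks. For $d\ge3$, averaging on $\mathbb S^{d-1}$ gives almost global consensus on every connected undirected graph [7]. On the circle it does so when the minimum degree exceeds $3(N-1)/4$ [8], and on random graphs above the connectivity threshold [9]. The recent counterexamples of Sidorenko and Thunberg [10] for discrete-time consensus are rigid rotations, produced by designed asymmetric weights.

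In this paper, we show that the PCA-based algorithm behaves very differently. Given any flow that points into a ball, almost every large graph carries an attracting approximation of it. The agents are identical, the edges are undirected and unweighted, the law has no parameters, and the graph is drawn at random. Only the initial opinions are chosen.

The realization of arbitrary dynamics within a class of systems goes back to Smale [11]. Related results for parabolic equations and neural networks are due to Poláčik [12], Funahashi and Nakamura [13], and Vakulenko [14]. We borrow their use of invariant manifolds and ridge functions. In those works the system is designed for the target. The main challenge here is that nothing in the system can be designed. We let most agents settle into two opposite groups of very unequal size, and use the number of neighbors in the smaller group as a parameter for the remaining agents. One-way influence then comes from a trigonometric identity: to first order, an agent at $60^\circ$ from the smaller group does not respond to a neighbor at $20^\circ$, while that neighbor responds to it.

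The contributions hold for every $d\ge2$ and are as follows.

1. Any prescribed flow of the above kind is approximated on $G(N,p)$ for $N^{-1+\eta}\le p\le1-N^{-c}$, and on large complete graphs with a bounded number of edges removed (Theorem IV.2). These networks can thus have stable cycles and chaotic attractors modulo rotations, and no strict Lyapunov function (Corollary IV.3).
2. Almost global dissensus fails with high probability on $G(N,p)$ throughout $(\log N)^3/N\le p\le1-N^{-c}$ (Theorem IV.2).
3. A modified covariance, which requires an upper bound on $N$, achieves almost global dissensus on every connected graph (Theorem V.1).

Section II formulates the problem. Section III treats a small network placed between two frozen groups, and Section IV removes the freezing. Section V gives the modified algorithm, and Section VI concludes. Two technical proofs are deferred to Section VII.

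## II. Problem Formulation

Consider $N\ge2$ agents with opinions $v_i\in\mathbb S^{d-1}$, where $d\ge2$ is fixed.

**Assumption II.1.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected, unweighted and unsigned.

Let $\mathcal N_i$ consist of $i$ and its neighbors, let $\bar v_i$ be the mean opinion over $\mathcal N_i$, and write $\Pi_v=I-vv^\top$. The opinion dynamics are

$$\dot v_i=\Pi_{v_i}C_iv_i,\qquad C_i=\sum_{k\in\mathcal N_i}(v_k-\bar v_i)(v_k-\bar v_i)^\top. \tag{1}$$

The model in [1] is stated for complete graphs, where it coincides with (1).

**Definition II.2 (Consensus and Dissensus).** A state is a *consensus* if all opinions are equal. It is a *dissensus* if the opinions take exactly two values and these are antipodal.

Fix $\varepsilon>0$ and a $C^1$ vector field $f$ on $\mathbb R^n$ that is *dissipative*, meaning that $\langle f(x),x\rangle<0$ for $|x|=1$. Let $\mathbb B$ be the open unit ball. Since (1) commutes with common rotations, we compare states by $\operatorname{dist}(v,w)=\min_{R\in SO(d)}|v-Rw|$.

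**Definition II.3 (Realization).** The dynamics (1) *realize* $(f,\varepsilon)$ if there are

- a dissipative field $g$ with $\|g-f\|_{C^1(\bar{\mathbb B})}<\varepsilon$ and a constant $\gamma>0$,
- a $C^1$ map $h:\mathbb B\to(\mathbb S^{d-1})^N$, and a smooth rotation-invariant readout $\pi$ defined near $h(\mathbb B)$, with $\pi\circ h=\mathrm{id}$,

such that the following hold. Here $x(t)$, $t\ge0$, denotes a solution of $\dot x=\gamma g(x)$ in $\mathbb B$.

- **(R1)** The solution $v(t)$ starting at $h(x(0))$ satisfies $\operatorname{dist}(v(t),h(x(t)))=0$.
- **(R2)** Let $x_0\in\mathbb B$ and $\alpha>0$. For every solution $v(t)$ starting close enough to $h(x_0)$, there is $x(t)$ with $|x(0)-x_0|<\alpha$ such that $\operatorname{dist}(v(t),h(x(t)))$ stays below $\alpha$ and tends to zero.
- **(R3)** Throughout $h(\mathbb B)$, the opinions of two fixed agents make an angle between $115^\circ$ and $125^\circ$.

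**Remark II.4.** By (R2) and (R3), a nonempty open set of initial states stays away from consensus and dissensus forever.

## III. PCA-Based Opinion Dynamics with Two Frozen Groups

Fix orthonormal vectors $e,e'$ and a finite graph $\mathcal H$. Suppose that each $i\in\mathcal H$ also sees $a_i$ agents frozen at $e$ and very many agents frozen at $-e$. Its local mean is then close to $-e$, and its covariance is close to

$$C_i^0=4a_iee^\top+\sum_{k\in\mathcal N_i\cap\mathcal H}(v_k+e)(v_k+e)^\top .$$

Let $\hat v_1$ be the component of $v_1$ orthogonal to $e,e'$, and define

$$T(v)=(1+\langle v,e\rangle)\Pi_ev,\qquad \omega=\kappa\sum_{k\in\mathcal H}T(v_k),\qquad \Omega=e'\hat v_1^\top-\hat v_1e'^\top .$$

In this section we study

$$\dot v_i=\Pi_{v_i}\big(C_i^0+2b_iT(v_i)T(v_i)^\top\big)v_i+\Omega v_i+(e\omega^\top-\omega e^\top)v_i,\qquad i\in\mathcal H, \tag{2}$$

with integers $a_i\ge0$, reals $b_i\ge0$ and $\kappa\in[0,\frac12]$. The last two terms are common rotations and will describe a moving frame. The terms with $b_i$ are auxiliary and will be removed.

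### A. Elimination of Fast Variables

Let $X$ be a $C^1$ field on an open subset $U$ of a Euclidean space, with a smooth readout $\pi:U\to\mathbb R^n$. We say that $X$ *robustly realizes* $(f,\varepsilon)$ if there is an open set $U_0$, with compact closure in $U$, that has the following property. Every field close enough to $X$ in $C^1(\bar U_0)$ admits $g,\gamma,h$ as in Definition II.3 satisfying (R1) and (R2), with Euclidean distance and with the solutions remaining in $U_0$.

This property is open in the $C^1$ topology. It is preserved by smooth changes of coordinates and by constant changes of the time scale. The field $f$ has it, with $U_0=\mathbb B$ and $h=\pi=\mathrm{id}$.

**Lemma III.1.** *Let $X$ robustly realize $(f,\varepsilon)$. Consider a sequence of $C^1$ systems*

$$\dot x=X(x)+R_1(x,y),\qquad \dot y=\lambda\big(Ay+R_2(x,y)\big),\qquad |y|\le r, \tag{3}$$

*where $\lambda\to\infty$ and $\langle y,Ay\rangle\le-|y|^2$. The Euclidean space of $y$, the matrix $A$ and the radius $r$ may vary along the sequence. Suppose that $R_1=o(1)$ and $R_2=o(r)$ over each compact subset of $U$, in the norm $\sup(|R|+|D_xR|+r|D_yR|)$. Then all but finitely many of these systems robustly realize $(f,\varepsilon)$, with readout $\pi(x)$.*

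The proof is in Section VII-A.

**Remark III.2.** When checking these hypotheses for (1) and (2), we estimate only the values of the remainders. They are analytic, and our bounds remain valid for complex $x$ near the given compact set and complex $y$ with $|y|\le2r$, if $|z|^2$ is read as $z^\top z$ inside the equations. Cauchy's estimate along complex lines then gives the derivative bounds, with constants independent of the dimension.

### B. Realization by Sparse Quadratic Networks

**Lemma III.3.** *For every $\ell\ge2$, some network*

$$\dot x_j=\psi_j(x_j)-\sum_{i\to j}w_{ij}x_i \tag{4}$$

*robustly realizes $(f,\varepsilon)$, with its first $n$ coordinates as readout. Here $w_{ij}>0$ and each $\psi_j$ is a strictly concave quadratic polynomial. The underlying graph is connected, and it arises from a multigraph by replacing each edge with a path of length at least $\ell$.*

*Proof.* For $0<\delta<\frac14$, the functions $\sqrt{1+\langle w,x\rangle}$ with $|w|<\delta$ span a dense subspace of $C^1(2\bar{\mathbb B})$. Indeed, their iterated difference quotients at $w=0$ converge to nonzero multiples of all monomials. Choose vectors $c_k,w_k$ with no zero entries and $|w_k|<\delta$, such that $\sum_kc_k\sqrt{1+\langle w_k,x\rangle}$ is $\delta$-close to $f$. Consider

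$$\dot x=\sum_kc_ks_k,\qquad \dot s_k=\lambda\big(1+\langle w_k,x\rangle-s_k^2\big).$$

In the variables $y_k=s_k-\sqrt{1+\langle w_k,x\rangle}$, this is (3) with $X=f$ and $A=-2I$. In the norm of Lemma III.1,

$$R_1=O(\delta)+O_\delta(r),\qquad R_2=O(\delta r+r^2)+O_\delta(1/\lambda).$$

Choose $\delta$ small, then $r$ small, then $\lambda$ large. The lemma gives a connected network with linear couplings that robustly realizes $(f,\varepsilon)$.

A coupling term $wx_i$ can be replaced by $-wz$, where the new node obeys $\dot z=-\lambda'(z+x_i)$ with $\lambda'$ large. This follows from Lemma III.1 with $y=z+x_i$ and $r=\lambda'^{-1/2}$. The operation splits an arc into a negative arc followed by an arc of the opposite sign to the original. By repeating it on the last arc, we turn every arc into a path of at least $\ell$ negative arcs. Finally, subtract a small positive multiple of $x_j^2$ from the equation of each node $j$. ∎

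### C. One-Way Influence along Undirected Edges

Write $\phi_i$ for the angle between $v_i$ and $e$.

**Lemma III.4.** *Suppose that a connected network (4) robustly realizes $(f,\varepsilon)$. Replace each arc $i\to j$ by an undirected path $i-k-l-j$ with two new vertices. On the resulting graph, (2) with $\kappa=0$ and suitable $a_i,b_i$ robustly realizes $(f,\varepsilon)$. Each original coordinate $x_j$ is an affine function of $\phi_j$, and the domain can be restricted to $|\phi_1-60^\circ|<1^\circ$.*

*Proof.* **Step 1: angular equations.** Write $v_i=\cos\phi_i\,e+\sin\phi_i\,u_i$, where $u_i=\sqrt{1-|\zeta_i|^2}\,e'+\zeta_i$ and $\zeta_i\perp e,e'$. For $d=2$ the $\zeta_i$ are absent. Derivatives are taken in radians. Put

$$\tau(\phi)=(1+\cos\phi)\sin\phi,\qquad \Gamma(\phi,\phi')=(1+\cos\phi')\sin(\phi'-2\phi).$$

Then $\Gamma(\phi,\phi)=-\tau(\phi)$, and (2) becomes

$$\dot\phi_i=\big(b_i\tau(\phi_i)^2-2a_i\big)\sin2\phi_i+\sum_{j\in\mathcal N_i}\Gamma(\phi_i,\phi_j)+O(|\zeta|^2), \tag{5}$$

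$$\dot u_i=\sum_{j\in\mathcal N_i}\langle v_j+e,v_i\rangle\frac{\sin\phi_j}{\sin\phi_i}\,\Pi_{u_i}u_j+\Omega u_i. \tag{6}$$

Neither (6) nor the error in (5) involves $a_i$ or $b_i$.

Assign the operating angle $\phi_i^*=60^\circ$ to every original vertex. On each path $i-k-l-j$, assign $20^\circ$ to the relay $k$ and $75^\circ$ to the relay $l$. At these angles and $\zeta=0$, the linearization of (6) is

$$\dot\zeta_i=\sum_{j\in\mathcal N_i}m_{ij}(\zeta_j-\zeta_i)-\sin60^\circ\,\zeta_1=:(M\zeta)_i,\qquad m_{ij}>0 .$$

The matrix $M$ is Hurwitz. On constant vectors it acts as $-\sin60^\circ$, and modulo constants it acts as a consensus flow on a connected graph.

The response of an agent at $\phi$ to a neighbor at $\phi'$ is

$$B(\phi,\phi')=\partial_{\phi'}\Gamma=\cos(\phi'-2\phi)+\cos(2\phi'-2\phi).$$

The key identity is $B(60^\circ,20^\circ)=\cos100^\circ+\cos80^\circ=0$. The following five numbers are positive:

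$$B_1=B(20^\circ,60^\circ),\quad B_2=B(20^\circ,75^\circ),\quad B_3=-B(75^\circ,20^\circ),$$
$$B_4=B(75^\circ,60^\circ),\quad B_5=B(60^\circ,75^\circ).$$

**Step 2: magnification.** Let $\mu_i=-\sum_{j\in\mathcal N_i}\Gamma(\phi_i^*,\phi_j^*)/\sin2\phi_i^*$. Given $a_i$, a real $\alpha_i$ and a small $\sigma>0$, define $b_i$ by

$$b_i\tau(\phi_i^*)^2=2a_i+\mu_i+\sigma\alpha_i .$$

At a $20^\circ$ relay take $a_k=1$. Here $\mu_k\approx-0.889$, so $b_k>0$. For $\sigma=0$, the derivative of (5) in the relay's own angle is

$$2\mu_k\cos40^\circ+2(2+\mu_k)\sin40^\circ\,\frac{\tau'(20^\circ)}{\tau(20^\circ)}-3\cos20^\circ-2(1+\cos75^\circ)\cos35^\circ-\tau'(20^\circ).$$

To two decimals the five terms are $-1.36$, $3.67$, $-2.82$, $-2.06$ and $-1.71$. Their sum is $-\Lambda_0$ with $\Lambda_0>4$.

At a $75^\circ$ relay take $a_l$ large and independent of $\sigma$, and call the corresponding derivative $-\Lambda_l$. Since $\tau'(75^\circ)<0$, the available values of $\Lambda_l$ form an increasing arithmetic progression.

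At an original vertex take $a_j=\lceil\beta_j/\sigma\rceil$ with $\beta_j>0$.

Now substitute $\phi_i=\phi_i^*+\sigma(x_i+s_i)$ and $\zeta=\sigma\xi$, with shifts $s_i$ that vanish at the relays. We have $\tau'(60^\circ)=0>\tau''(60^\circ)$. Hence, as $\sigma\to0$, the large coefficient $b_j$ contributes a negative multiple of $\beta_j(x_j+s_j)^2$ to $\dot x_j$. All other terms become affine. The system converges in $C^1$ on compact sets to

$$\begin{aligned}
\dot x_j&=\tilde\psi_j(x_j)+B_5\textstyle\sum_l x_l, &\quad \dot x_k&=-\Lambda_0x_k+B_1x_i+B_2x_l,\\
\dot\xi&=M\xi, &\quad \dot x_l&=-\Lambda_lx_l-B_3x_k+B_4x_j .
\end{aligned} \tag{7}$$

The sum runs over the $75^\circ$ relays adjacent to $j$. We have chosen $\alpha_k,\alpha_l$ to cancel the constant terms at the relays. By choosing $\beta_j$, then $s_j$, then $\alpha_j$, we can make $\tilde\psi_j$ any strictly concave quadratic.

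**Step 3: elimination of the relays.** For small $\rho>0$ choose

$$\Lambda_l=\frac{B_1B_3B_5}{\Lambda_0w_{ij}\rho}+O(1),\qquad \tilde\psi_j(x)=\rho\psi_j(x)-\sum_l\frac{B_4B_5}{\Lambda_l}x .$$

Put $y_k=x_k-B_1x_i/\Lambda_0$ and $y_l=\Lambda_lx_l+B_3x_k-B_4x_j$. Then

$$x_l=\Lambda_l^{-1}\big(y_l-B_3y_k-B_1B_3x_i/\Lambda_0+B_4x_j\big)=O(\rho).$$

Consequently

$$\dot x_j=\rho\Big(\psi_j(x_j)-\sum_{i\to j}w_{ij}x_i+O(\rho+|y|)\Big),$$
$$\dot y_k=-\Lambda_0y_k+O(\rho),\qquad \dot y_l=-\Lambda_ly_l-B_3\Lambda_0y_k+O(\rho).$$

Give $\xi$ a Lyapunov inner product for $M$. For small $\rho$, the linear part in $(y,\xi)$ contracts at a rate bounded away from zero. In the time $\rho t$, Lemma III.1 applies with $\lambda$ of order $1/\rho$ and $r=\sqrt\rho$. So (7) robustly realizes $(f,\varepsilon)$ for some $\rho$. Fix this $\rho$ and take $\sigma$ small. ∎

### D. Removal of the Auxiliary Terms

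**Theorem III.5.** *For every $\ell\ge2$ there are a graph $\mathcal H$ and integers $a_i\ge0$ such that (2), with all $b_i=0$, robustly realizes $(f,\varepsilon)$ for every $\kappa\in[0,\frac12]$. The readout and the restriction on $\phi_1$ are as in Lemma III.4. Every subgraph of $\mathcal H$ has at most $\ell/(\ell-1)$ edges per vertex. For $n=1$ and $f(x)=-x$, the graph can be taken to be a forest.*

*Proof.* Start from the system given by Lemmas III.3 and III.4.

**Step 1: leaves produce the terms with $b_i$.** Keep $\kappa=0$, and let $\nu=4a$ for a large integer $a$. Delete the auxiliary term at each vertex $i$, and attach $\lceil2b_i\nu^2\rceil$ leaves to $i$, each with parameter $a$. For a leaf $l$ of $i$, write $-v_l=\sqrt{1-|z_l|^2}\,e+z_l$ with $z_l\perp e$. Then

$$\dot z_l=-\nu(1-|z_l|^2)z_l+T(v_i)+O(|z_l|).$$

Put $y_l=z_l-T(v_i)/\nu$ and suppose that $\|y\|_2\le r=\nu^{-1/2}$. Then $\|z\|_2=O(1)$ and $\max|z_l|=O(r)$. The leaves contribute to $C_i^0$ the matrix

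$$\sum_l\big(z_lz_l^\top+O(|z_l|^3)\big)=2b_iT(v_i)T(v_i)^\top+O(r).$$

In particular $\dot v_i=O(1)$. As there are $O(\nu^2)$ leaves, we get $\dot y=-\nu y+O(1)$ in the norm $\|\cdot\|_2$. Lemma III.1 applies with $\lambda=\nu$. Fix the resulting graph, and let $T_0$ be the sum of $T(v_k)$ over its vertices.

**Step 2: isolated vertices suppress $\omega$.** Take a new large integer $a$, and put $\nu=4a+2$ and $L=\nu^2$. Add $L$ isolated vertices with parameter $a$, and write their opinions as $v_l=\sqrt{1-|z_l|^2}\,e+z_l$. For $\kappa\in[0,\frac12]$ define

$$y_l=Lz_l+\frac{\kappa L}{\nu+2\kappa L}T_0,\qquad |y|^2=\frac1L\sum_l|y_l|^2 .$$

Let $\bar y$ be the mean of the $y_l$. If $|y|\le r=\nu^{-1/2}$, then $\sum|z_l|^2=O(1/L)$. Since $T(v_l)=2z_l+O(|z_l|^3)$,

$$\omega=2\kappa\bar y+\frac{\kappa\nu}{\nu+2\kappa L}T_0+O(L^{-3/2})=O(r).$$

So the old equations are perturbed by $O(r)$. The new vertices obey $\dot z_l=-\nu z_l-\omega+O(|z_l|)$. Substituting the formula for $\omega$ gives, in the norm above,

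$$\dot y=-\nu y-2\kappa L\,\bar y\mathbf 1+O(1).$$

Lemma III.1 applies with $\lambda=\nu$ along every sequence of values of $\kappa$. Hence one sufficiently large $a$ works for all $\kappa$.

**Step 3: sparsity.** A subgraph with minimum degree at least two is a union of whole subdivided edges. If it has $m$ edges, it has at least $m-m/\ell$ vertices. Adding vertices of degree at most one preserves the claimed bound.

For $f(x)=-x$, replace Lemma III.3 by the single node $\dot x=-x-\beta x^2$ with small $\beta>0$. The construction then gives a star together with isolated vertices. ∎

## IV. PCA-Based Opinion Dynamics on Incomplete Networks

We return to (1), in which no agent is frozen.

### A. Stability of the Two Groups

Fix $\mathcal H$ and $a_i$ from Theorem III.5. Consider a sequence of graphs with partitions $\mathcal V=\mathcal H\sqcup P\sqcup Q$ and numbers $p\in(0,1]$. Put

$$n_i=|\mathcal N_i|,\qquad q_i=|\mathcal N_i\cap Q|,\qquad E_{ik}=\mathbf 1_{k\in\mathcal N_i}-p,\qquad \lambda=4p|Q|\Big(1-\frac{|Q|}N\Big).$$

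Let $\theta$ be the largest of the operator norm $\|E\|$ and the numbers $\big|q_i-p|Q|\big|$ and $|n_i-pN|$ for $i\notin\mathcal H$.

**Lemma IV.1.** *Suppose that*

- **(H1)** *$\mathcal H$ is an induced subgraph, and $q_i=a_i$ and $n_i=(1+o(1))pN$ for $i\in\mathcal H$;*
- **(H2)** *$|Q|=o(N)$ and $\lambda\to\infty$;*
- **(H3)** *$\theta=o(\lambda^{3/4})$.*

*Then (1) realizes $(f,\varepsilon)$ on all but finitely many of the graphs.*

The proof is in Section VII-B. It shows that, in a moving frame, $P$ stays near $-e$, $Q$ stays near $e$, and $\mathcal H$ approximately follows (2) with $\kappa=p/2$.

### B. Random and Nearly Complete Networks

In $G(N,p)$ each edge is present independently with probability $p=p(N)$. "With high probability" means with probability tending to one as $N\to\infty$.

**Theorem IV.2.** *Fix $d\ge2$, a dissipative $C^1$ field $f$, and $\varepsilon>0$.*

1. *For every $\eta\in(0,1)$ there is $c>0$ such that, if $N^{-1+\eta}\le p\le1-N^{-c}$, then (1) on $G(N,p)$ realizes $(f,\varepsilon)$ with high probability.*
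2. *There is a finite graph $\mathcal F$ such that, for all large $N$, (1) realizes $(f,\varepsilon)$ on the complete graph $K_N$ with the edges of one copy of $\mathcal F$ removed.*
3. *There is $c=c(d)>0$ such that, if $(\log N)^3/N\le p\le1-N^{-c}$, then with high probability (1) on $G(N,p)$ has a nonempty open set of initial states whose solutions stay bounded away from consensus and dissensus.*

*Proof.* **Parts 1 and 3.** For part 1, take $\mathcal H$ from Theorem III.5 with $(1-\eta)\ell/(\ell-1)\le1-\eta/2$. For part 3, take the forest belonging to $f(x)=-x$ and $\varepsilon=\frac12$, and set $\eta=1$ in the estimates below. In both cases, every subgraph of $\mathcal H$ with $s\ge2$ vertices and $m$ edges satisfies $N^sp^m\ge N^\eta$. Let $k=|\mathcal H|$ and choose $0<c<\eta/(10k^2)$.

Split $\mathcal V$ into two halves and expose the edges inside the first. Let $Z$ count the labeled induced copies of $\mathcal H$ there. Two copies are independent unless they share at least two vertices. Grouping pairs by their overlap gives

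$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}=O\Big((1-p)^{-k^2}\max N^{-s}p^{-m}\Big)=O(N^{ck^2-\eta})\to0 .$$

So a copy exists with high probability. Fix one and expose its edges to the second half.

Put $D=pN$. The number of vertices in the second half with no neighbor in $\mathcal H$ is binomial, with mean of order $N(1-p)^k$. This is much larger than $ND^{-1/10}$, as one sees by treating $p\le\frac12$ and $p>\frac12$ separately. For each $i\in\mathcal H$, the number whose only neighbor in $\mathcal H$ is $i$ is binomial, with mean of order $D(1-p)^{k-1}\to\infty$.

With high probability we can therefore choose a set $Q$ of size $\lfloor ND^{-1/10}\rfloor$ in the second half with $q_i=a_i$ for all $i\in\mathcal H$. Let $P=\mathcal V\setminus(\mathcal H\cup Q)$. Then $\lambda\sim4D^{9/10}$, and (H2) holds.

The edges between $Q$ and $\mathcal V\setminus\mathcal H$ have not been exposed. Chernoff's inequality and the matrix Bernstein inequality [15] give, with high probability, the degree condition in (H1) and

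$$\theta=O(\sqrt{D\log N})=O(D^{2/3})=o(D^{27/40})=o(\lambda^{3/4}).$$

By Lemma IV.1, every sufficiently large graph satisfying these bounds realizes $(f,\varepsilon)$. For part 3, apply Remark II.4.

**Part 2.** In $K_N$ choose disjoint sets $\mathcal H$ and $Q$, with $|Q|=m$ and $N\ge m^2$. Delete edges inside the first set to obtain the graph $\mathcal H$. For each $i\in\mathcal H$, delete all but $a_i$ of its edges to $Q$.

With $p=1$, the matrix $E$ has $O(m)$ nonzero entries. Thus $\theta=O(\sqrt m)$, while $\lambda\sim4m$. Lemma IV.1 applies to every such sequence with $m\to\infty$. Hence some fixed $m$ works for all $N\ge m^2$. The deleted edges form $\mathcal F$. ∎

**Corollary IV.3.** *For each $d\ge2$, all but a vanishing fraction of the labeled graphs on $N$ vertices have the following properties as $N\to\infty$. Modulo common rotations, (1) has an asymptotically stable nonconstant periodic orbit. It also has an asymptotically stable set on which it is orbit equivalent to a suspension of the Smale–Williams solenoid. No continuous function on $(\mathbb S^{d-1})^N$ decreases strictly along all nonconstant solutions. The same properties hold for all large $K_N$ with a suitable bounded number of edges removed.*

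*Proof.* In a ball of large dimension, choose a dissipative $f$ that has a hyperbolic attracting cycle and a suspended solenoid as a hyperbolic attractor. Both persist, up to orbit equivalence, under $C^1$-small perturbations [16, Ch. 18]. Apply Theorem IV.2 with small $\varepsilon$, using $p=\frac12$ in part 1. By (R1), (R2) and $\pi\circ h=\mathrm{id}$, the map $h$ carries these attractors to asymptotically stable copies modulo rotations.

A strictly decreasing function would force every $\omega$-limit set to consist of equilibria. This fails for a solution lying over the cycle. ∎

**Remark IV.4.** In contrast with [8], no condition of the form "minimum degree at least $(1-\delta)N$", with fixed $\delta>0$, ensures almost global dissensus.

**Remark IV.5.** The basins found here are open, but we do not claim that they are large. The prescribed motion is read from a bounded number of agents and has small amplitude. The required $N$ depends on $f$ and $\varepsilon$ and is not estimated.

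## V. PCA-Based Opinion Dynamics with a Weighted Covariance

Almost global dissensus can be obtained if each agent centers the covariance at its own opinion and emphasizes its largest disagreements. Put $t_{ik}=\frac14|v_i-v_k|^2$ and consider

$$\dot v_i=\Pi_{v_i}\Big(\sum_{k\in\mathcal N_i}t_{ik}^{\,m-2}(v_k-v_i)(v_k-v_i)^\top\Big)v_i. \tag{8}$$

This law uses no edge signs, although the resulting pairwise force is repulsive. The idea of reshaping a coupling according to $N$ is due to Sarlette and Sepulchre [17]. The second variation argument below follows [7].

**Theorem V.1.** *Let $\mathcal G$ be connected, let $N,d\ge2$, and let $m\ge2dN^2$ be an integer. From almost every initial state, the solution of (8) converges to a dissensus.*

*Proof.* The right side of (8) equals $-2\Pi_{v_i}\sum_kt_{ik}^{m-1}v_k$. This is the gradient of the analytic function $V=\frac4m\sum_{\{i,k\}\in\mathcal E}t_{ik}^m$. By Łojasiewicz's theorem, every solution converges to a critical point [18]. By the center-stable manifold theorem [19] and a countable covering, only a null set converges to critical points where the Hessian has a positive eigenvalue. Since $V$ is nondecreasing and vanishes exactly at consensus, no other state converges to a consensus. It remains to show that a critical point with negative semidefinite Hessian is a consensus or a dissensus.

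Call an edge *strong* if $|v_i+v_k|\le1/N$, that is, if $1-t_{ik}\le1/(4N^2)$. The spherical Laplacian of $t_{ik}^m$ in $v_i$ is

$$m\,t_{ik}^{m-1}\Big[(m+d-2)(1-t_{ik})-\frac{d-1}2\Big].$$

It is positive unless the edge is strong or $t_{ik}=0$.

Take a component of the graph of strong edges, and rotate all its opinions together in each coordinate plane. The second derivatives of $V$ along these rotations sum to $4/m$ times the sum of the Laplacians over the edges leaving the component. All these edges must therefore have $t_{ik}=0$. So $\mathcal G$ has a spanning tree whose edges are strong or join equal opinions.

Choose signs $s_i$ that flip exactly along the strong tree edges, and put $u_i=s_iv_i$. Let $\delta\le1/N$ be the largest value of $|u_i-u_k|$ on a tree edge. All distances $|u_i-u_k|$ are at most $(N-1)\delta<1$. Take the inner product of the $i$th equilibrium equation with $s_iu_1$ and sum over $i$. This gives

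$$\sum_{\{i,k\}\in\mathcal E}(-s_is_k)\,t_{ik}^{m-1}\,|u_i-u_k|^2\,\langle u_i+u_k,u_1\rangle=0 .$$

The last factor lies in $[1,2]$. If $\delta>0$, one strong edge contributes at least $2^{1-m}\delta^2$. A negative term has $s_i=s_k$ and hence $t_{ik}\le\frac14$. The negative terms thus have total size at most $N^44^{1-m}\delta^2$. Since $2^{m-1}>N^4$, the sum is positive, a contradiction. Hence $\delta=0$ and $v_i=\pm v_1$ for all $i$. ∎

## VI. Conclusion

With closed-neighborhood covariances, the PCA-based algorithm admits no almost global dissensus theorem on typical large networks, or on all networks of high minimum degree. Any fixed dissipative flow can be approximated on an attracting manifold of such a network. A weighted covariance with a sufficiently large exponent gives almost global dissensus on every connected graph. Open questions include the least number of edges whose removal from $K_N$ creates an attractor away from dissensus, and whether part 1 of Theorem IV.2 extends to polylogarithmic degrees.

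## VII. Proofs

### A. Proof of Lemma III.1

We use the Lyapunov–Perron method, as in [20]. The details are included because the constants must not depend on the dimension of $y$.

Rescale $y$ so that $r=1$. Let $\chi$ be a fixed smooth function of $x$ and $|y|^2$, compactly supported in $U\times\{|y|<1\}$ and equal to one near $\bar U_0\times\{|y|\le\frac12\}$. In the time $\lambda t$, consider the globally defined system for $z=(x,y)$,

$$\dot z=(0,Ay)+\Phi(z),\qquad \Phi=\chi\cdot\big((X+R_1)/\lambda,\ R_2\big).$$

Here $\delta:=\|\Phi\|_{C^1}\to0$, and $\|e^{At}\|\le e^{-t}$ for $t\ge0$.

**Invariant graph.** For $t\le0$ consider

$$z(t)=\Big(x-\int_t^0\Phi_1(z(s))\,ds,\ \int_{-\infty}^te^{A(t-s)}\Phi_2(z(s))\,ds\Big).$$

The right side is a contraction with constant at most $6\delta$ in each of the norms $\|z\|_\beta=\sup e^{\beta t}|z(t)|$, $\beta\in\{\frac14,\frac12\}$. Let $z_x$ be its fixed point and write $z_x(0)=(x,\Psi(x))$. Both $\sup|\Psi|$ and the Lipschitz constant of $\Psi$ are $O(\delta)$. The graph of $\Psi$ is exactly the set of points whose backward solution is $O(e^{|t|/2})$. It is therefore invariant.

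The map $x\mapsto z_x$ is Lipschitz for $\|\cdot\|_{1/4}$. The Taylor remainder of $\Phi(z_{x+\xi})$ about $z_x$ is $o(|\xi|)$ on bounded time intervals and $O(|\xi|e^{|t|/4})$ everywhere. It is thus $o(|\xi|)$ in $\|\cdot\|_{1/2}$. Hence $z_x$ is differentiable in that norm, and its derivative solves the linearized integral equation. The same splitting of the time axis shows that the derivative is continuous. So $\Psi$ is $C^1$.

**Attraction.** Given a forward solution $z(t)$, let $J=y(0)-\Psi(x(0))$. Let $\hat z$ equal $z$ for $t\ge0$ and $z_{x(0)}$ for $t<0$. With $D=\Phi(\hat z+\zeta)-\Phi(\hat z)$, solve

$$\zeta(t)=\Big(-\int_t^\infty D_1\,ds,\ -\mathbf 1_{t\ge0}e^{At}J+\int_{-\infty}^te^{A(t-s)}D_2\,ds\Big).$$

This is a contraction with constant at most $4\delta$ in the norm $\sup_{t\in\mathbb R}e^{t/2}|\zeta(t)|$. Its solution satisfies $|\zeta(t)|\le2|J|e^{-t/2}$. The function $\hat z+\zeta$ is continuous, solves the differential equation, and is $O(e^{|t|/2})$ in backward time. It therefore lies on the graph, and $z$ tracks it exponentially.

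**Composition.** In the original time, the field on the graph over $\bar U_0$ is $X(x)+R_1(x,\Psi(x))$. It tends to $X$ in $C^1(\bar U_0)$, so it eventually satisfies (R1) and (R2) with some map $h$. By the tracking estimate, the full system satisfies them with the map $(h,\Psi\circ h)$. The solutions involved stay where $\chi=1$. The argument needs only that $R_1,R_2$ are small in $C^1$ on the support of $\chi$. It therefore applies to all nearby fields, which proves robustness. ∎

### B. Proof of Lemma IV.1

It suffices to treat subsequences along which $p\to2\kappa$ for some $\kappa\in[0,\frac12]$.

**Step 1: coordinates.** Let $s_i=1$ on $Q$ and $s_i=-1$ on $P$. For $i\in P\cup Q$ write

$$s_iv_i=\sqrt{1-|z_i|^2}\,e+z_i,\qquad z_i\perp e .$$

A bar with subscript $P$ or $Q$ denotes a mean over that set. We work on the slice $\bar z_P+\bar z_Q=0$, where $\bar v_Q-\bar v_P=\Delta e$ for a scalar $\Delta$.

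The slow variables are the opinions in $\mathcal H$. The fast variables are $y_i=z_i-\bar z_P$, which satisfy $\bar y_P=0$. They determine $z$, because $\bar z_P=-\bar y_Q/2$. Suppose that $\|y\|_2\le r=\lambda^{-1/4}$. Then

$$\bar z_P=O(r/\sqrt{|Q|}),\qquad \Delta=2+O(r^2),\qquad \theta r=o(\sqrt\lambda),\qquad \theta=o(\lambda r).$$

Define $c_k$ for all $k\in\mathcal V$ by $v_k=\bar v_P+\Delta e\,\mathbf 1_{k\in Q}+c_k$. The $c_k$ sum to zero over $P$ and over $Q$, and their $\ell^2$ norm on $P\cup Q$ is $O(r)$. On $\mathcal H$ we have $c_k=v_k+e+O(r)$. With

$$t_i=\sum_{k\in\mathcal N_i}c_k,\qquad g_i=\sum_{k\in\mathcal N_i\cap Q}c_k-\frac{q_i}{n_i}t_i,$$

the covariance is exactly

$$C_i=\Delta^2q_i\Big(1-\frac{q_i}{n_i}\Big)ee^\top+\Delta(eg_i^\top+g_ie^\top)+\sum_{k\in\mathcal N_i}c_kc_k^\top-\frac{t_it_i^\top}{n_i}. \tag{9}$$

For $i\in\mathcal H$ we have $q_i=a_i$, $n_i\to\infty$ and $t_i=O(1+r\sqrt{n_i})$. Hence

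$$C_i=C_i^0+o(1),\qquad i\in\mathcal H. \tag{10}$$

**Step 2: covariances in the two groups.** Call a family indexed by $i\in P\cup Q$ *negligible* if it is the sum of a term $o(1)$ independent of $i$ and a family with $\ell^2$ norm $o(\sqrt\lambda)$. Since $\lambda\le4|Q|\le4|P|$, the means of a negligible family over $P$ and over $Q$ are $o(1)$.

We repeatedly use the identity

$$\sum_{k\in\mathcal N_i}w_k=p\sum_kw_k+(Ew)_i. \tag{11}$$

It shows that the sums of $c_k$ over $\mathcal N_i\cap P$ and over $\mathcal N_i\cap Q$ have $\ell^2$ norm $O(\theta r)$. By (H1), the sum over $\mathcal N_i\cap\mathcal H$ has norm $O(\sqrt{pN})$. Thus $\|t\|_2=O(\sqrt{pN})$, and

$$\|g\|_2=O\Big(\theta r+\frac{|Q|}N\sqrt{pN}\Big)=o(\sqrt\lambda),\qquad \big\|(t_it_i^\top/n_i)_i\big\|_2=O(1).$$

By (11) again, the sum of $c_kc_k^\top$ over $\mathcal N_i\setminus\mathcal H$ is negligible. So is the error made in replacing $c_k$ by $v_k+e$ on $\mathcal H$. With $\lambda_i=4q_i(1-q_i/n_i)$, formula (9) becomes

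$$C_i=\tfrac14\Delta^2\lambda_iee^\top+\sum_{k\in\mathcal N_i\cap\mathcal H}(v_k+e)(v_k+e)^\top+\text{negligible}. \tag{12}$$

**Step 3: velocities.** Under (1), the velocity of $z_i$ is $F_i=\Pi_e\Pi_{v_i}C_is_iv_i$. The linear map $C\mapsto\Pi_e\Pi_{v_i}Cs_iv_i$ differs from $C\mapsto\Pi_eCe$ by a map of norm $O(r)$ independent of $i$, plus a map of norm $O(|y_i|)$. It therefore preserves negligible families. By (11), it sends the second term of (12) to $\sum_{k\in\mathcal N_i\cap\mathcal H}T(v_k)$, up to a negligible error.

The first term of (12) contributes exactly $-\frac14\Delta^2\lambda_i(1-|z_i|^2)z_i$. We have

$$|\lambda_i-\lambda|=O\Big(\big|q_i-p|Q|\big|+\frac{|Q|}N|n_i-pN|\Big).$$

This family has maximum $O(\theta)$. Its $\ell^2$ norm is $O(\theta\sqrt{|Q|})$, because the two deviations are the entries of $E\mathbf 1_Q$ and $E\mathbf 1$. Since $z_i=\bar z_P+y_i$, the family $(\lambda_i-\lambda)z_i$ has norm $O(\theta r)$.

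The remaining error is $\lambda\big[\frac14\Delta^2(1-|z_i|^2)-1\big]z_i$. Its value at $z_i=\bar z_P$ is $O(\lambda r^3/\sqrt{|Q|})=o(1)$. Its deviation from that value has $\ell^2$ norm $O(\lambda r^3)=o(\sqrt\lambda)$. Therefore

$$F_i=-\lambda z_i+\sum_{k\in\mathcal N_i\cap\mathcal H}T(v_k)+\text{negligible}. \tag{13}$$

**Step 4: the moving frame.** Add $Kv_i$ to every equation in (1), where

$$K=\Omega+e\tilde\omega^\top-\tilde\omega e^\top,\qquad \tilde\omega=(\bar F_P+\bar F_Q)/\Delta .$$

The matrix $K$ is skew-symmetric. If $w(t)$ solves the modified system and $\dot R=-RK$ with $R(0)\in SO(d)$, then $R(t)w(t)$ solves (1). In the modified system,

$$\dot z_i=F_i-\sqrt{1-|z_i|^2}\,\tilde\omega+\Omega z_i ,$$

so the choice of $\tilde\omega$ makes the slice invariant.

In $\bar F_P+\bar F_Q$, the terms $-\lambda z_i$ of (13) cancel. Each $k\in\mathcal H$ is adjacent to a fraction $p+o(1)$ of $P$ and a fraction $o(1)$ of $Q$. Hence

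$$\tilde\omega=\kappa\sum_{k\in\mathcal H}T(v_k)+o(1).$$

Together with (10), this shows that the slow variables obey (2) with $b_i=0$, up to an error $o(1)$.

Finally, subtract from $\dot z_i$ its mean over $P$. This removes all terms independent of $i$, and it increases $\ell^2$ norms by at most a bounded factor. By (11) and (13),

$$\dot y=-\lambda y+O(\theta)+o(\sqrt\lambda)+O(r)=\lambda\big(-y+o(r)\big).$$

By Remark III.2 and Lemma III.1, the modified system on the slice satisfies (R1) and (R2).

A state near a point of the slice is moved onto the slice by a rotation near the identity, which aligns $\bar v_Q-\bar v_P$ with $e$. So (1) satisfies (R1) and (R2). Each coordinate $\pi_j$ of the readout is an affine function of the angle between $v_j$ and $\bar v_Q-\bar v_P$, which is rotation invariant. Property (R3) holds for agent $1$ and any agent of $P$, because $|\phi_1-60^\circ|<1^\circ$ and the opinions in $P$ are within $O(r)$ of $-e$. ∎
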